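# Sharp inner iteration counts for RASPEN and SRASPEN on the one-dimensional Forchheimer problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every iteration of RASPEN, and of its substructured version SRASPEN, solves one nonlinear problem per subdomain. Ettaouchi, Giraud, Kruse and Tardieu proposed to start these solves from the full RASPEN iterate, recovered from the skeleton. We determine how good this guess is for their one-dimensional Forchheimer model. We assume linear elements of size $h$, Lipschitz coefficients, a fixed number of subdomains, a nonzero flux at the interfaces, and undamped inner Newton iterations. The overlap $\xi$ and the initial gradient error $\eta$ lie below thresholds independent of $h$.

Under an explicit nondegeneracy condition, the first recovered iterate costs of order $1+\eta\xi h^{-1/2}$ inner iterations at fixed tolerance, and we identify the leading constant. Its cost is thus mesh independent if and only if $\xi=O(\sqrt h)$. The two earlier strategies cost of order $1+(\eta/h)^{1/2}$, while unpreconditioned Newton solves the whole problem in $O(1)$ iterations. For flux laws of degree greater than two, the inner iteration diverges once these quantities are large. Omitting the restriction step when forming the guess removes the mesh dependence and needs no additional solve.

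**Key-words:** Newton, nonlinear preconditioner, restricted additive Schwarz, initial guess, lower bound

## 1. Introduction

Nonlinear Schwarz preconditioning replaces a discretized nonlinear equation by the fixed point equation of a domain decomposition iteration, and applies Newton's method to the latter. It originates with ASPIN [5]. The restricted variant with exact Jacobian, RASPEN, was introduced in [8]. Its substructured form, SRASPEN [6], iterates only on the skeleton formed by the subdomain boundaries. In all these methods, evaluating the residual requires an inner nonlinear iteration on every subdomain, with a factorization at each inner step.

The analysis of these methods has concentrated on the outer iteration. Global convergence is known for some mildly nonlinear systems [4], and cycles can occur in others [11]. Ettaouchi, Giraud, Kruse and Tardieu [9] bound the volume error of a RASPEN iterate by the square of the preceding skeleton error. This leads them to recover that iterate within SRASPEN and to use it as the initial guess of the local solves, so that these start inside their basins of attraction. Their experiments, with overlaps of a few cells, show large savings over the two strategies of [6]. The number of inner iterations is not estimated there, and the constants may depend on the mesh.

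In this work we count the inner iterations, from above and from below, for the one-dimensional Forchheimer model of [8, 9]. The precise assumptions are given in Section 2. The RASPEN iterate is glued together from local functions, and these agree at the two ends of an overlap but generally not at its middle. The iterate therefore has a jump across one cell, of order $\eta^2\xi^2$ in the nondegenerate case. We show that Newton's method needs about $2\sqrt{\lambda |J|/h}$ steps to remove a small jump $J$, where $\lambda$ is the permeability. It follows that the proposal of [9] is mesh robust for $\xi=O(\sqrt h)$, and that this range cannot be enlarged. The same limit applies to RASPEN itself. It is compatible with the classical mesh independence principle [3], because the initial guesses are not bounded in $W^{1,\infty}$.

Three ingredients are borrowed. It is a textbook fact that Newton's method oscillates on the signed square root and diverges on smaller powers. Our energy estimate starts from the inequality that underlies the Kačanov iteration, see [10]. Finally, the guess that we recommend is the Euler predictor of continuation methods [2], stored separately on each subdomain as in the formulation of Aiton and Driscoll [1]. Convergence of damped Newton methods for monotone problems is treated in [10], and more robust linearizations of singular power laws in [7]. To our knowledge, the two-sided counts below and the threshold on the overlap are new.

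Section 2 describes the model and the strategies. Section 3 analyzes first the local Newton iteration and then one RASPEN step, and combines the two in Theorems 3.6 and 3.7. Section 4 gives an explicit example and a comparison with the measurements of [9].

## 2. Nonlinear Overlapping Schwarz Method

### 2.1. Model Problem

For $m\ge2$, let $g(s)=s+|s|^{m-1}s$ and $q=g^{-1}$. We consider
$$
\big(q(-\lambda u')\big)'=f\quad\text{in }(0,L),\qquad u(0),\ u(L)\ \text{prescribed},
$$
where $f$ and $\lambda>0$ are Lipschitz on $[0,L]$. The case $m=2$ is the Forchheimer model of [8, 9]. Its coefficient $\rho$ is normalized to one by replacing $(u,f)$ with $(\rho u,\rho f)$. We denote the exact flux $q(-\lambda u')$ by $\bar\sigma$.

We use linear elements on the nodes $x_j=jh$, and replace $\lambda$ by its midpoint value $\lambda_j$ on the cell $(x_{j-1},x_j)$. Set
$$
w_j=\frac h{\lambda_j},\qquad p_j(u)=\frac{u(x_{j-1})-u(x_j)}{w_j}.
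$$
We call $p(u)$ the gradient and $q(p(u))$ the flux of $u$. Operations on vectors are performed cell by cell.

Let $b_j$ be the mean of $x\mapsto\int_0^xf$ on cell $j$. The finite element equations state that
$$
q(p_j(u))-b_j\quad\text{is independent of }j. \tag{2.1}
$$
The constant in (2.1) is fixed by the boundary values, which prescribe $\sum_jw_jp_j$. Since $g'\ge1$, there is a unique solution $u^*$, and its flux satisfies $\sigma_j^*=\bar\sigma(x_j)+O(h)$. The same description applies to a Dirichlet problem on any interval of cells $I$. We write
$$
\langle v\rangle_I=\sum_{j\in I}w_jv_j\Big/\sum_{j\in I}w_j .
$$

### 2.2. Decomposition of the Domain

Fix $0=X_0<X_1<\dots<X_N=L$ with $N\ge2$, and assume that
$$
\bar\sigma(X_i)\neq0,\qquad 1\le i<N. \tag{2.2}
$$
Let $j_i$ be a cell whose closure contains $X_i$. These *cut cells* separate the free nodes into sets $\Omega_1^0,\dots,\Omega_N^0$. We enlarge each set by $\delta\ge1$ layers and put $\xi=\delta h$.

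The overlap $O_i=[a_i,a_i']$ consists of the cells $j$ with $|j-j_i|\le\delta$. The $i$-th local problem is posed on $I_i=[a_{i-1},a_i']$, where $a_0=0$ and $a_N'=L$. The skeleton is $\Gamma=\{a_i,a_i':1\le i<N\}$. We always take $\xi$ small compared with $\min_i(X_i-X_{i-1})$, so that $a_i\in\Omega_i^0$ and $a_i'\in\Omega_{i+1}^0$.

Let $G_i(u)$ solve the local problem with the values of $u$ at the ends of $I_i$. Let $G(u)$ equal $G_i(u)$ on $\Omega_i^0$. RASPEN is Newton's method for $\mathcal F(u)=u-G(u)$. Its iterates $u^{(k+1)}=\Phi(u^{(k)})$ agree on $\Gamma$ with those of SRASPEN [6]. We measure the skeleton error by
$$
e(u)=\max_\Gamma|u-u^*|,\qquad e_k=e(u^{(k)}).
$$

### 2.3. Initial Guess Strategies

At step $k=0$, the local solves start from $u^{(0)}$. At step $k\ge1$, the three strategies of [9] start from a global vector that equals $u^{(k)}$ on $\Gamma$. We take the splitting into skeleton and interior values to be the nodal one, as in [6]. At the interior nodes, this vector is:

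- **Strategy 1:** the first guess $u^{(0)}$.
- **Strategy 2:** the Schwarz iterate $G(u^{(k-1)})$.
- **Strategy 3:** the RASPEN iterate $u^{(k)}$. This is the proposal of [9, (3.35) and Proposition 3.10], and it is also the guess used by RASPEN.

For $u^+=\Phi(u)$, define the local predictors
$$
z_i=G_i(u)+dG_i(u)(u^+-u)\quad\text{on }I_i. \tag{2.3}
$$
Strategy 3 computes these functions and then glues their restrictions to the sets $\Omega_i^0$. We compare it with the variant that skips the gluing:

- **Strategy 4:** start the $i$-th solve from $z_i$, formed with $u=u^{(k-1)}$.

Fix a tolerance $0<\varepsilon\le1/4$ and put $\ell_\varepsilon=\lceil\log_2\log_2(1/\varepsilon)\rceil$. The *count* $\nu$ of a Newton solve is the number of undamped steps taken until the flux error is at most $\varepsilon$ on every cell. We denote by $\nu_k$ the largest count over the subdomains at outer step $k$. The outer iterates are always those defined by exact local solutions.

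## 3. Convergence Analysis

The letters $c$ and $C$ denote positive constants, and $x\asymp y$ means $cy\le x\le Cy$.

### 3.1. Local Newton analysis

Consider a Dirichlet problem on an interval of cells with arbitrary positive weights. Let $\sigma$ be the flux of its solution, with $\|\sigma\|_\infty\le B$. In this subsection, constants depend only on $B$ and $m$.

Take an iterate with the correct boundary values, gradient $p$ and flux $s=q(p)$. Newton's method requires the linearized flux $y=s+(p^+-p)/g'(s)$ to satisfy (2.1). Hence, for some scalar $\tau$,
$$
p^+=p+g'(s)(y-s),\qquad y=\sigma+\tau,\qquad\langle p^+\rangle=\langle p\rangle=\langle g(\sigma)\rangle. \tag{3.1}
$$
We write $R(s,y)=g(y)-g(s)-g'(s)(y-s)$. The first observation is that $y$ is bounded, however poor the iterate.

**Lemma 3.1.** *There are constants $C$, $r$ and $P$ with the following properties.*

1. *Every step satisfies $|\tau|\le C$.*
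2. *If $\|s-\sigma\|_\infty\le r$, the iteration converges and $\nu\le\ell_\varepsilon$.*
3. *If $m>2$ and $\|p\|_\infty\ge P$, then $\|p^+\|_\infty\ge\frac m2\|p\|_\infty$. The iteration therefore diverges.*

*Proof.* Since $sg'(s)-g(s)=(m-1)(p-s)$, equation (3.1) gives
$$
p^++(m-1)p=(m-1)s+g'(s)(\sigma+\tau). \tag{3.2}
$$
Take the mean and use $g'(s)\ge\max(1,|s|)$. This yields $|\tau|\le mg(B)+m-1+B$.

For the second statement, write $p^+-g(\sigma)=g'(s)\tau-R(s,\sigma)$. The left side has mean zero, so $|\tau|\le\|R(s,\sigma)\|_\infty$. The function $q$ is 1-Lipschitz and $g'$ is locally Lipschitz. Thus, for some $C_0\ge1$,
$$
\|s^+-\sigma\|_\infty\le C_0\|s-\sigma\|_\infty^2\qquad\text{whenever }\|s-\sigma\|_\infty\le1 .
$$
With $r=1/(2C_0)$, the error after $n$ steps is at most $2^{-2^n}$.

Finally, (3.2) and the first statement give $|p^+|\ge(m-1)|p|-C(1+|p|^{(m-1)/m})$. The third statement follows because $m-1>m/2>1$. ∎

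The Forchheimer law is the borderline case. We show that Newton's method then converges from every guess, but lowers a large flux by only about $1/2$ per step.

**Theorem 3.2.** *Let $m=2$. For any initial flux $s^0$ compatible with the boundary values, put*
$$
S=\|s^0-\sigma\|_\infty,\qquad E=\langle|s^0-\sigma|^3\rangle .
$$
*Then the undamped Newton iteration converges, and*
$$
\nu\ge cS-C,\qquad|\nu-2S|\le C\big(1+E+\log(1+S)\big)+\ell_\varepsilon .
$$

*Proof.* **Step 1: the shifts $\tau$ are summable.** Let $Q(p)=\int_0^pq$ and $\Delta=p^+-p=(1+2|s|)(y-s)$. The ratio $q(p)/p=1/(1+|s|)$ decreases with $|p|$, so $t\mapsto Q(\sqrt t)$ is concave. This gives the Kačanov inequality
$$
Q(p^+)-Q(p)\le\frac{(p^+)^2-p^2}{2(1+|s|)}=s\Delta+\frac{\Delta^2}{2(1+|s|)}.
$$
On each cell, define
$$
D=Q(p)-Q(g(\sigma))-\sigma\,(p-g(\sigma))=\int_\sigma^s(t-\sigma)g'(t)\,dt .
$$
With $d=|s-\sigma|$, we have $D\asymp d^2(1+d)$. Substituting $\sigma=y-\tau$, we obtain
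$$
D^+-D\le\tau\Delta-\frac{1+2|s|}{2+2|s|}(y-s)^2\le\tau\Delta-\frac12(y-s)^2. \tag{3.3}
$$
Now $\langle\Delta\rangle=0$, $p^+=g(y)-R(s,y)$ and $|R(s,y)|\le(y-s)^2$. Therefore
$$
|\tau|\le|\langle g(\sigma+\tau)-g(\sigma)\rangle|=|\langle R(s,y)\rangle|\le\langle(y-s)^2\rangle\le2\langle D-D^+\rangle .
$$
Summing over all steps gives
$$
T:=\sum_{n\ge0}|\tau_n|\le2\langle D^0\rangle\le C(1+E). \tag{3.4}
$$

**Step 2: cells with a large flux.** By (3.2), $p^+=-s|s|+(1+2|s|)y$, and $|y|\le C$. If $s$ is large and positive, then $s^+<0$ and
$$
\left(|s^+|+\tfrac12\right)^2=|p^+|+\tfrac14=(s-y)^2+\tfrac14-y-y^2 .
$$
Hence $|s^+|=s-y-\frac12+O(1/s)$. The case of negative $s$ is symmetric. For $M=|s-\sigma/2|$, it follows that
$$
\left|M^+-M+\tfrac12\right|\le|\tau|+C/|s|\qquad\text{when }|s|\ge C. \tag{3.5}
$$
A bounded $s$ produces a bounded $s^+$, so $|M^+-M|\le C$ on every cell.

Put $Z=\max_jM_j$. It differs from $\|s-\sigma\|_\infty$ by at most $B/2$, and changes by at most $C$ per step. This proves $\nu\ge cS-C$.

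Fix a large constant $Z_*$. If $Z\ge Z_*$, the cells with $M_j\ge Z/2$ satisfy (3.5), and the others satisfy $M_j^+\le Z/2+C\le Z-\frac12$. Consequently,
$$
\left|Z^+-Z+\tfrac12\right|\le|\tau|+C_1/Z\qquad\text{when }Z\ge Z_*. \tag{3.6}
$$
We enlarge $Z_*$ so that $C_1/Z_*\le1/4$, and so that $Z\ge Z_*$ implies $Z^+\ge1$ and $\|s-\sigma\|_\infty>1$.

Let $n_1$ be the first index with $Z_{n_1}<Z_*$. It is finite by (3.4) and (3.6), and $\nu\ge n_1$. For $n<n_1$,
$$
\log Z_{n+1}-\log Z_n\le\frac{Z_{n+1}-Z_n}{Z_n}\le|\tau_n|-\frac1{4Z_n}.
$$
Thus $\sum_{n<n_1}1/Z_n\le4T+4\log(1+Z_0)$. Summing (3.6), we find
$$
|n_1-2S|\le C\big(1+T+\log(1+S)\big). \tag{3.7}
$$

**Step 3: reaching the quadratic phase.** We have $(y-s)^2\ge d^2-2d|\tau|$ and $|\Delta|\le C(1+d^2)$. So (3.3) implies
$$
D^+-D\le-d^2/2+C|\tau|(1+d^2).
$$
Let $Y=(1+D)^{1/3}$, so that $Y^2\asymp1+d^2$. By concavity of the cube root,
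$$
Y^+\le Y-c\,\frac{d^2}{1+d^2}+C|\tau| .
$$
Choose $\theta>0$ such that $Y\le1+2\theta$ implies $d\le r$. On cells with $Y\ge1+\theta$, the error $d$ is bounded below. On the other cells, $Y^+\le1+\theta+C|\tau|$. Hence
$$
\max Y^+\le\max Y-c+C|\tau|\qquad\text{as long as }\max Y>1+2\theta .
$$
At step $n_1$ we have $\max Y\le C$. After at most $C(1+T)$ further steps, therefore, $\|s-\sigma\|_\infty\le r$. Lemma 3.1 gives convergence and
$$
n_1\le\nu\le n_1+C(1+T)+\ell_\varepsilon .
$$
Together with (3.4) and (3.7), this concludes the proof. ∎

All the guesses of Section 2.3 have a bounded gradient except on a few cells. For such guesses the theorem takes the following form.

**Corollary 3.3.** *Let $m=2$ and $\sum_jw_j\ge1/B$. Suppose that $|p_j^0-J_j/w_j|\le B$ for all $j$, where at most eight of the jumps $J_j$ are nonzero. Put*
$$
J=\max_j|J_j|,\qquad\Lambda=\max_j\big(|J_j|/w_j\big)^{1/2}.
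$$
*Then*
$$
\nu\ge c\Lambda-C,\qquad|\nu-2\Lambda|\le C\big(J\Lambda+\log(2+\Lambda)\big)+\ell_\varepsilon .
$$

*Proof.* Since $|q(p)|=\sqrt{|p|+1/4}-1/2$, we have $S=\Lambda+O(1)$. Moreover,
$$
E\le C+C\sum_jw_j\big(|J_j|/w_j\big)^{3/2}\le C(1+J\Lambda).
$$
Apply Theorem 3.2. ∎

### 3.2. RASPEN step analysis

From now on, constants depend on the continuous problem and on the points $X_i$. They do not depend on $h$, $\xi$, $\varepsilon$ or the iterates. All global vectors $u$ satisfy the Dirichlet conditions.

By (2.1), the flux of $G_i(u)$ is $\sigma^*+c_i$. The scalar $c_i$ is determined by
$$
\sum_{j\in I_i}w_j\big(g(\sigma_j^*+c_i)-g(\sigma_j^*)\big)=(u-u^*)(a_{i-1})-(u-u^*)(a_i'). \tag{3.8}
$$
In particular, $c_i$ is a $C^1$ function of $u$, and $|c_i|\le Ce(u)$.

**Lemma 3.4.** *Let $e=e(u)\le1$. Then $d\mathcal F(u)$ is invertible. The iterate $u^+=\Phi(u)$ equals $z_i$ on $\Omega_i^0$ and at both ends of $I_i$, and*
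$$
\|p(z_i)-p(u^*)\|_\infty\le Ce^2,\qquad e(u^+)\le Ce^2 .
$$

*Proof.* The function $dG_i(u)v$ equals $v$ at the ends of $I_i$. Its gradient is $t_i\,g'(\sigma^*+c_i)$ for some scalar $t_i$.

Suppose that $v=dG(u)v$. Then consecutive functions $dG_i(u)v$ agree at $a_i$ and $a_i'$. So the $t_i$ all have the same strict sign, or they all vanish. Since $v(0)=v(L)=0$, they vanish, and $v=0$. This proves invertibility.

The Newton equation reads $u^+=G(u)+dG(u)(u^+-u)$, which gives the stated identities for $z_i$. For new scalars $t_i$, we can write $p(z_i)-p(u^*)=\pi_i(\sigma^*)$, where
$$
\pi_i(s)=g(s+c_i)+g'(s+c_i)(t_i-c_i)-g(s)=t_i\,g'(s+c_i)-R(s+c_i,s).
$$
Both $z_i$ and $z_{i+1}$ equal $u^+$ at $a_i$ and $a_i'$, and $u^+-u^*$ vanishes at $0$ and $L$. With $O_N=\emptyset$, these facts give
$$
\big\langle\pi_i(\sigma^*)-\pi_{i+1}(\sigma^*)\big\rangle_{O_i}=0,\qquad\sum_{i=1}^N\ \sum_{j\in I_i\setminus O_i}w_j\pi_i(\sigma_j^*)=0. \tag{3.9}
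$$
The remainders $R$ are $O(e^2)$. The first relations imply $t_i=K_it_1+O(e^2)$ with $K_i\asymp1$, and the last one then gives $t_1=O(e^2)$. Hence $\pi_i(\sigma^*)=O(e^2)$. Summing the increments of $u^+-u^*$ between consecutive skeleton nodes bounds $e(u^+)$. ∎

On every cell other than a cut cell, $p(u^+)$ equals one of the $p(z_i)$. On a cut cell,
$$
p_{j_i}(u^+)=p_{j_i}(z_{i+1})+\frac{J_i}{w_{j_i}},\qquad J_i:=(z_i-z_{i+1})(x_{j_i-1}). \tag{3.10}
$$
We now compute this jump. Set
$$
\kappa_i=\frac{(g'')^2-g'g'''}{g'}\big(\bar\sigma(X_i)\big).
$$
For $m=2$, this is $\kappa_i=4/(1+2|\bar\sigma(X_i)|)$. For $m>2$, it vanishes only if $|\bar\sigma(X_i)|^{m-1}=(m-2)/m$.

**Lemma 3.5.** *If $e=e(u)$ and $\xi$ are sufficiently small, then*
$$
J_i=\frac{\kappa_if(X_i)}{4\lambda(X_i)}\,\xi(\xi+h)\,(c_i^2-c_{i+1}^2)+O\big(\xi^2(\xi+e)e^2\big).
$$

*Proof.* Put $A=\pi_i-\pi_{i+1}$, $\omega=c_i^2-c_{i+1}^2$ and $\bar s=\bar\sigma(X_i)$. By (2.2), $g$ is smooth near $\bar s$. Using $t_i=O(e^2)$ and $R(s+c_i,s)=\int_0^{c_i}t\,g''(s+t)\,dt$, we obtain
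$$
A(s)=(t_i-t_{i+1})g'(s)-\tfrac12\omega g''(s)+O(e^3).
$$
This expansion holds in the $C^1$ norm on a fixed neighborhood of $\bar s$.

On $O_i$ we have $\sigma_j^*=\bar s+O(\xi)$. So (3.9) gives
$$
t_i-t_{i+1}=\tfrac12\omega\,\frac{g''(\bar s)}{g'(\bar s)}+O\big((\xi+e)e^2\big).
$$
It follows that $A'(s)=\frac12\kappa_i\omega+O((\xi+e)e^2)$ for $|s-\bar s|\le C\xi$.

For $j=j_i+l$ with $|l|\le\delta$, we have
$$
\sigma_j^*-\sigma_{j_i}^*=f(X_i)\,lh+O(\xi^2),\qquad w_j=\frac h{\lambda(X_i)}\big(1+O(\xi)\big).
$$
Therefore
$$
A(\sigma_j^*)=A(\sigma_{j_i}^*)+\tfrac12\kappa_i\omega f(X_i)\,lh+O\big(\xi(\xi+e)e^2\big).
$$
By symmetry, $\langle lh\rangle_{O_i}=O(\xi^2)$. Taking the mean and using (3.9) again, we see that $A(\sigma_{j_i}^*)$ can be absorbed in the remainder.

Finally, $z_i(a_i)=z_{i+1}(a_i)$, so
$$
J_i=-\sum_{l=-\delta}^{-1}w_{j_i+l}\,A(\sigma^*_{j_i+l}).
$$
The result follows from $h^2\sum_{l=1}^\delta l=\xi(\xi+h)/2$. ∎

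### 3.3. Cost of the initial guess strategies

We can now compare the four strategies. The quantity $\chi_k$ below is the largest jump of the guesses at step $k$, divided by $h$.

**Theorem 3.6.** *In the setting of Section 2, there are $\xi_0,\eta_0>0$ such that the following holds whenever*
$$
h\le\xi\le\xi_0,\qquad\|p(u^{(0)})-p(u^*)\|_\infty\le\eta\le\eta_0 .
$$
*Unpreconditioned Newton from $u^{(0)}$ has count at most $\ell_\varepsilon$, and $\nu_0\le\ell_\varepsilon$. The outer iterates are well defined, with $e_0\le C\eta$ and $e_{k+1}\le Ce_k^2\le e_k/2$.*

*For each $k\ge1$ and each strategy there is a number $\chi_k$, of size*

| Strategy 1 | Strategy 2 | Strategy 3 | Strategy 4 |
|---|---|---|---|
| $\chi_k\asymp e_0/h$ | $\chi_k\asymp e_{k-1}/h$ | $\chi_k\le C\xi^2e_{k-1}^2/h$ | $\chi_k=0$ |

*with the following properties.*

1. *If $\chi_k\le c$, then $\nu_k\le\ell_\varepsilon$. In particular, Strategy 4 always satisfies this bound.*
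2. *If $m=2$, then $c\sqrt{\chi_k}-C\le\nu_k\le C\sqrt{\chi_k}+C+\ell_\varepsilon$.*
3. *If $m>2$ and $\chi_k\ge C$, then at least one local Newton iteration diverges.*

*Proof.* The statements that precede the table follow from Lemma 3.1, equation (3.8) and Lemma 3.4, provided $\eta_0$ is small. At every outer step, each local solution has flux $\sigma^*+O(\eta)$.

We claim that each local guess has gradient
$$
p_j=p_j(u^*)+O(\eta)+J_j/w_j, \tag{3.11}
$$
where $J_j$ vanishes except on cut cells and on cells adjacent to $\Gamma$. Each $I_i$ contains at most eight such cells. Since $\delta\ge1$, no cut cell is adjacent to $\Gamma$ and no cell joins two skeleton nodes. We define $\chi_k=\max|J_j|/h$, with the maximum taken over all cells and subdomains.

*Strategy 1.* The jumps are $\pm(u^{(k)}-u^{(0)})(a)$ for $a\in\Gamma$. The largest has modulus $e_0+O(e_0^2)$.

*Strategy 2.* Put $u=u^{(k-1)}$. Then $p(G_i(u))-p(u^*)=O(e_{k-1})$, and $G_i(u)=u$ at the ends of $I_i$. So the jumps of $G(u)$ on the cut cells are $O(e_{k-1})$, and
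$$
(G(u)-u^*)(a_i)=(u-u^*)(a_i')+O(\xi e_{k-1}).
$$
The same holds with $a_i$ and $a_i'$ exchanged. The remaining jumps are $\pm(u^{(k)}-G(u))(a)$ for $a\in\Gamma$. The largest of them therefore has modulus $e_{k-1}(1+O(\xi+\eta))$.

*Strategy 3.* The only jumps are those in (3.10). By Lemma 3.5, they are $O(\xi^2e_{k-1}^2)$.

*Strategy 4.* By Lemma 3.4, $z_i$ has the required boundary values and satisfies (3.11) with no jumps.

This proves the claim and the table. If $\eta$ and $\chi_k$ are small, (3.11) puts every guess within flux distance $r$ of its local solution. If $\chi_k$ is large, some guess has $\|p\|_\infty\ge P$. Statements 1 and 3 thus follow from Lemma 3.1. Statement 2 follows from Corollary 3.3, since $w_j\asymp h$ and the jumps are bounded. ∎

It remains to show that the bound for Strategy 3 is attained. Let $\psi$ be a Lipschitz function with $\psi(0)=\psi(L)=0$ and $\|\lambda\|_\infty\|\psi'\|_\infty\le1$. Define
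$$
\alpha_i=\frac{\psi(X_{i-1})-\psi(X_i)}{\int_{X_{i-1}}^{X_i}g'(\bar\sigma)/\lambda\,dx},\qquad\Theta=\frac14\max_{1\le i<N}\big|\kappa_if(X_i)(\alpha_i^2-\alpha_{i+1}^2)\big| .
$$
Our nondegeneracy condition is $\Theta>0$. For $m=2$, it means that $f(X_i)\ne0$ and $|\alpha_i|\ne|\alpha_{i+1}|$ at one interface at least.

**Theorem 3.7.** *Assume $\Theta>0$, and let $u^{(0)}=u^*+\eta\psi$ at the nodes. Let $\xi\ge h$ and $\eta>0$ be sufficiently small, with thresholds and constants that may depend on $\psi$ but not on $h$. Then*
$$
\chi_1\asymp\frac\eta h\quad\text{for Strategies 1 and 2},\qquad\chi_1\asymp\frac{\eta^2\xi^2}h\quad\text{for Strategy 3}.
$$
*For Strategy 3, and hence for RASPEN, this has the following consequences.*

1. *Let $m=2$, and fix $\eta$ and $\varepsilon$. Then $\sup_k\nu_k$ remains bounded as $h\to0$ if and only if $\xi=O(\sqrt h)$.*
2. *Let $m=2$, and fix $\varepsilon$. If $\eta\to0$, $\xi\to0$ and $\eta\xi h^{-1/2}\to\infty$, then*
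$$
\nu_1=\big(2\sqrt\Theta+o(1)\big)\,\frac{\eta\,\xi}{\sqrt h}.
$$
3. *Let $m>2$. If $\eta\xi\le c\sqrt h$, then $\nu_k\le\ell_\varepsilon$ for all $k$. If $\eta\xi\ge C\sqrt h$, then a local solve diverges at step $k=1$.*

*Proof.* Since $\Theta>0$, some value $\psi(X_i)$ is nonzero. Hence $e_0\asymp\eta$ for small $\xi$, which settles Strategies 1 and 2.

Linearizing (3.8) gives $c_i=\eta(\alpha_i+O(\xi+\eta))$. By Lemma 3.5,
$$
\max_i\frac{|J_i|}{w_{j_i}}=\big(\Theta+O(\xi+\eta)\big)\,\frac{\eta^2\xi(\xi+h)}h. \tag{3.12}
$$
This proves the estimate of $\chi_1$ for Strategy 3. Statements 1 and 3 then follow from Theorem 3.6.

In the regime of statement 2, we have $h/\xi\to0$ and $\max_i|J_i|\to0$, while (3.12) tends to infinity. Apply Corollary 3.3 on each subdomain and take the maximum. ∎

**Remark 1.** Theorem 3.6 of [9] states that $\|\Phi(u)-u^*\|\le\beta\|\Pi_g(u-u^*)\|^2$ near $u^*$, where $\Pi_g$ is the orthogonal projection onto the ghost subspace. For the $H_0^1$ inner product, $\Pi_g$ is linear interpolation on the skeleton. In the situation of Theorem 3.7, with $\xi^2/h$ large, (3.10), (3.12) and Lemma 3.4 give
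$$
\|u^{(1)}-u^*\|\ge c\,\eta^2\xi^2h^{-1/2},\qquad\|\Pi_g(u^{(1)}-u^*)\|\le C\eta^2,\qquad\|\Pi_g(u^{(0)}-u^*)\|\le C\eta .
$$
Since $\eta$ may be arbitrarily small, $\beta\ge c\,\xi^2h^{-1/2}$. In this norm, the estimate of [9] therefore cannot be made mesh independent for a fixed overlap. The inclination factor $\gamma_1=\|\Pi_g(u^{(1)}-u^*)\|/\|u^{(1)}-u^*\|$ of [9] is at most $Ch^{1/2}\xi^{-2}$. Here its smallness is caused by the jump, and does not indicate an acceleration.

**Remark 2.** A small overlap gives no protection in high-contrast media. Multiply $\lambda_j$ by $\mu\ge1$ on the cut cells only, and take $\psi$ constant near the interfaces. Section 3.1 allows arbitrary weights. Lemmas 3.4 and 3.5 are unchanged, since the modified cell is the one with $l=0$. The right side of (3.12) is then multiplied by $\mu$. For $m=2$, $\Theta>0$ and $\xi=h$, Strategy 3 needs at least $c\eta\sqrt{\mu h}-C$ inner iterations. Strategy 4 still needs at most $\ell_\varepsilon$.

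**Discussion:**

Strategies 1 and 2 create a jump at the skeleton, and Strategy 3 removes it. The jump that remains is smaller by a factor of order $\eta\xi^2$. This gain compensates for mesh refinement exactly when $\xi=O(\sqrt h)$. For a fixed overlap and $m=2$, Strategy 3 improves the constant in front of $h^{-1/2}$ but not the exponent.

Strategy 4 uses the same local linear solves as Strategy 3, and the outer iterates are unchanged. An implementation of [9] that keeps the unrestricted local vectors already realizes it. Our lower bound concerns Strategy 3 as defined by [9, (3.35)].

We have not analyzed general damping, and the lower bounds are not claimed for it. A standard line search, however, need not help. For $m=2$, the slope of the energy $\langle D\rangle$ along the Newton step is $-\langle(1+2|s|)(y-s)^2\rangle$. By (3.3), an Armijo test on the energy with parameter $\vartheta$ accepts the full step whenever $2+2\|s\|_\infty\le1/\vartheta$. With $\vartheta=10^{-4}$, the iteration is unchanged as long as the flux does not exceed $4999$ in modulus.

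## 4. Illustrations

### 4.1. An explicit example

Take $L=1$, $\lambda=f=1$, $N=2$ and $X_1=1/2$. Choose the boundary values so that $\bar\sigma(x)=1+x$, and let $\psi(x)=\min(x,1-x)$. For every $m\ge2$ we have $\kappa_1\ne0$, and $|\alpha_1|>|\alpha_2|$ because $g'(\bar\sigma)$ is increasing. Thus (2.2) holds and $\Theta>0$.

For $m=2$, we find $\alpha_1=-2/7$, $\alpha_2=2/9$ and $\kappa_1=1$. In the regime of statement 2 of Theorem 3.7,
$$
\nu_1\sim\frac{8\sqrt2}{63}\,\frac{\eta\,\xi}{\sqrt h}.
$$
With such mild data, the effect is visible only on very fine meshes. For $m=3$ and fixed small $\eta$ and $\xi$, a local solve of RASPEN diverges on every sufficiently fine mesh. Unpreconditioned Newton and Strategy 4 converge on all of these meshes.

### 4.2. Comparison with published measurements

We report no new computations. Table 4.2 of [9] lists the iterations of unpreconditioned Newton for the Forchheimer model, with $h$ proportional to $1/N$:

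| $N$ | 2 | 4 | 8 | 16 | 32 | 64 | 128 |
|---|---|---|---|---|---|---|---|
| iterations | 18 | 25 | 34 | 47 | 65 | 91 | 127 |
| iterations$/\sqrt N$ | 12.7 | 12.5 | 12.0 | 11.8 | 11.5 | 11.4 | 11.2 |

Corollary 3.3 predicts this $h^{-1/2}$ growth for a guess with a jump of order one, for instance next to a Dirichlet node. We do not know which guess was used, so this is only a consistency check.

The overlaps in [9] are at most $10h$, which is on the favorable side of our threshold. Table 4.3 of [9] reports failures of Strategies 1 and 2 on the finest mesh. For our discretization, Theorem 3.2 excludes divergence of the local solves in exact arithmetic. Counts that grow like $h^{-1/2}$ would, however, eventually exceed any fixed iteration limit.

## 5. Conclusion

For the one-dimensional Forchheimer model, with a fixed number of subdomains and under the assumptions of Theorems 3.6 and 3.7, we determined the cost of the undamped local solves in RASPEN and SRASPEN. Starting them from the RASPEN iterate is mesh robust precisely when the overlap is $O(\sqrt h)$. Beyond this threshold, the count at the first recovered iterate is of order $\eta\xi h^{-1/2}$. For laws of higher degree, a local iteration diverges once this quantity is large. The cause is the jump created by gluing the local predictors, and keeping them separate removes it. Corresponding estimates for decompositions with cross points in higher dimensions remain open.
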